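# Identification of spillover mediation effects under pairwise cross-world independence in cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exit spillover mediation effects in cluster-randomized trials describe how an intervention reaches an individual through one mediator of that individual's peers. Ohnishi and Li proposed to identify them from two cross-world assumptions on the mediators: conditional homogeneity, and independence between pairs of individuals. We show that these assumptions do not suffice at a fixed cluster size. We give a condition on the outcome regression that restores identification and is, for finite-valued mediators with full joint support, also necessary. We then remove conditional homogeneity for large clusters in which the observed mediators follow a two-level model and outcomes depend on peer means. For any number of mediators, we derive the limiting joint identified set of all exit, spillover and interaction effects. Outside a degenerate case, pairwise independence identifies the spillover effect in the limit, for every bounded continuous regression, if and only if a completeness condition holds. At cluster size $n$, the worst-case length of the identified set over Lipschitz regressions has exact order $n^{-1/2}$ for linearly independent latent classes. For normal random intercepts, with homogeneity retained, the exact order is $(\log n)^{-1/2}$.

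## 1 Introduction

In a cluster-randomized trial (CRT), an intervention can change an individual's outcome by changing that individual's mediators, or by changing the mediators of other cluster members. Separating these pathways requires a potential outcome in which the individual has the mediator seen under treatment while the peers have the mediators seen under control. No trial reveals their joint distribution, so identification rests on cross-world assumptions.

VanderWeele (2009) and VanderWeele et al. (2013) introduced this decomposition for one mediator, and Cheng and Li (2024) developed its efficiency theory. Ohnishi and Li (2024) combined it with the exit indirect effects of Xia and Chan (2022) to accommodate mediators with an unknown causal structure. Their Theorem 1 identifies the exit indirect effect (EIE) under conditional homogeneity. Their Theorem 2 gives a formula for the exit spillover mediation effect (ESME) when, in addition, the treated mediator of each individual is independent of the control mediator of each other individual. Exit effects have since been extended to many mediators, with efficient estimators, in work reviewed by Ham et al. (2026), who study interventional analogues. Ohnishi et al. (2026) state the independence assumption for the whole vector of peers and relax it through a Gaussian copula. For independent data, Miles et al. (2017) and Levis and Bonvini (2026) bound cross-world effects by optimizing over couplings, a viewpoint that we also adopt.

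To our knowledge, this literature leaves two questions open. The first is what pairwise independence identifies, since it is weaker than independence from the vector of peers. The second is whether conditional homogeneity is needed for the ESME. That assumption comes from independent data, whereas a cluster contains many individuals who share the same unmeasured environment.

We answer both questions. First, we give the condition under which the assumptions of Ohnishi and Li identify the ESME at a fixed cluster size (Theorem 1). Second, we drop conditional homogeneity and determine the large-cluster limit of the identified set of the whole decomposition (Theorem 2). This yields our main result, a necessary and sufficient condition for pairwise independence to identify the ESME in the limit without homogeneity (Theorem 3). Under bounded completeness, pairwise independence for a single mediator identifies the spillover effects of all mediators. Finally, we obtain matching upper and lower rates for the two model classes compared by Ohnishi and Li, nested mixtures and linear mixed models (Theorems 4 and 5). All proofs are in the Supplementary Material.

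### 1.1 A motivating example

Consider clusters of four individuals with one mediator. A second mediator that is independent of everything and has no effect can be added freely. Let the control mediators $Z_1,\dots,Z_4$ be independent fair signs, and define the treated mediators and the outcomes by
$$S_j=\eta\prod_{l\ne j}Z_l,\qquad Y_j(a,\mathbf m)=m_1m_2m_3m_4,$$
where $\eta\in\{-1,1\}$ is fixed.

The map $\mathbf Z\mapsto\mathbf S$ is its own inverse. The treated mediators are therefore also independent fair signs, and the observed law does not depend on $\eta$. Each $S_j$ is independent of each $Z_l$, and all six assumptions of Ohnishi and Li hold. Yet
$$\mathrm{ESME}=\mathbb E[S_1S_2S_3S_4]-\mathbb E[S_1Z_2Z_3Z_4]=-\eta .$$
Their Theorem 2, as stated in the arXiv version, thus needs a further condition.

## 2 Assumptions, Estimands, and Identification

### 2.1 Notation and data structure

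We describe one generic cluster. We condition throughout on its cluster-level covariates and on its size $n\ge2$; population estimands are averages of the conditional ones.

Let $A\in\{0,1\}$ be the treatment and $\mathbf C=(X_1,\dots,X_n)$ the individual covariates, with $X_j\in\mathbb R^d$. Individual $j$ has $K\ge1$ potential mediators $M_j(a)=(M_j^{(1)}(a),\dots,M_j^{(K)}(a))\in\mathcal M$, where $\mathcal M$ is a product of closed subsets of $\mathbb R$. We write $\mathbf M(a)$ for the array of all mediators and $Y_j(a,\mathbf m)$ for the potential outcomes. A subscript $-j$ removes individual $j$, and a superscript $(-k)$ removes mediator $k$.

**Assumption 1 (Cluster-level SUTVA).** Clusters do not interfere, $\mathbf M=\mathbf M(A)$, and $Y_j=Y_j(A,\mathbf M)$.

**Assumption 2 (Cluster randomization).** $A$ is independent of the covariates and all potential variables, and $0<P(A=1)<1$.

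**Assumption 3 (Super-population and positivity).** Clusters are independent draws from one population. Given $(A,\mathbf C)$, the support of $\mathbf M$ is $\mathcal M^n$.

### 2.2 Causal mediation estimands

For $\mathbf a,\mathbf b\in\{0,1\}^K$, let $\mathbf M^{j,\mathbf a,\mathbf b}$ be the array whose $k$th mediator equals $M_j^{(k)}(a_k)$ for individual $j$ and $M_l^{(k)}(b_k)$ for each peer $l$. Define
$$\theta(\mathbf a,\mathbf b)=\frac1n\sum_{j=1}^n\mathbb E\,Y_j(1,\mathbf M^{j,\mathbf a,\mathbf b}).$$
Let $\mathbf 1$ be the vector of ones, and let $\mathbf e_k$ be $\mathbf 1$ with its $k$th entry set to zero. Then
$$\mathrm{EIE}^{(k)}=\theta(\mathbf1,\mathbf1)-\theta(\mathbf e_k,\mathbf e_k),\qquad \mathrm{ESME}^{(k)}=\theta(\mathbf1,\mathbf1)-\theta(\mathbf1,\mathbf e_k).$$
The exit individual mediation effects, the natural indirect effect and the interaction effects of every order are also linear contrasts of the vector $\theta$.

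The *identified set* of an estimand consists of its values under all full-data laws that satisfy the stated assumptions and reproduce the observed law.

### 2.3 Nonparametric identification

When a mediator $k$ is singled out, we abbreviate
$$\mathbf S=\mathbf M^{(k)}(1),\qquad \mathbf Z=\mathbf M^{(k)}(0),\qquad \mathbf W=\mathbf M^{(-k)}(1).$$
We list the mediator arguments of $Y_j$ in the order: own $k$th mediator, peers' $k$th mediators, remaining mediators.

**Assumption 4 (Sequential ignorability).** $Y_j(a,\mathbf m)=y_j(a,\mathbf m,\mathbf C,\xi)$ for measurable $y_j$, where $\xi\perp\!\!\!\perp(\mathbf M(0),\mathbf M(1))\mid\mathbf C$. The function $\mu_j(\mathbf m)=\mathbb E[Y_j(1,\mathbf m)\mid\mathbf C]$ is *regular*: it is continuous in $\mathbf m$ and bounded in absolute value by $b(\mathbf C)+B\|\mathbf m\|^p$, where $b$ is integrable, $p\geq0$, and the mediators have finite $p$th moments.

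**Assumption 5 (Conditional homogeneity).** For every $k$, every $a,a'\in\{0,1\}$ and almost every $\mathbf w$, the contrast
$$D_a(\mathbf w)=\frac1n\sum_j\{Y_j(1,S_j,\mathbf S_{-j},\mathbf w)-Y_j(1,M_j^{(k)}(a),\mathbf Z_{-j},\mathbf w)\}$$
satisfies $\mathbb E[D_a(\mathbf w)\mid\mathbf M^{(-k)}(a')=\mathbf w,\mathbf C]=\mathbb E[D_a(\mathbf w)\mid\mathbf C]$.

**Assumption 6 (Pairwise cross-world independence).** For every $k$ and $j\ne l$, $M_j^{(k)}(1)\perp\!\!\!\perp M_l^{(k)}(0)\mid\mathbf C$. We write 6($k$) when this is required only of mediator $k$.

The numbering follows Ohnishi and Li (2024). Assumption 4 concerns both worlds jointly, as their proof of Theorem 2 requires. Under Assumptions 1–4, $\mu_j$ is the continuous version of $\mathbb E[Y_j\mid A=1,\mathbf M=\mathbf m,\mathbf C]$.

Let $F_a^{(-k)}$ be the law of $\mathbf M^{(-k)}$ given $(A=a,\mathbf C)$, and put
$$\kappa_j(s,\mathbf z_{-j})=\int\mu_j(s,\mathbf z_{-j},\mathbf w)\,dF_1^{(-k)}(\mathbf w).$$
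Given $\mathbf C$, let $\mathbf Z^*$ have the law of $\mathbf Z$ and be independent of $\mathbf M(1)$. The following are functionals of the observed law:
$$\Psi=\frac1n\sum_j\mathbb E[\kappa_j(S_j,\mathbf S_{-j})-\kappa_j(S_j,\mathbf Z^*_{-j})],$$
$$\Psi^\circ=\frac1n\sum_j\mathbb E[\mu_j(S_j,\mathbf S_{-j},\mathbf W)-\mu_j(S_j,\mathbf Z^*_{-j},\mathbf W)].$$

The standard argument gives $\mathrm{ESME}^{(k)}=\Psi$ under Assumptions 1–5 and the vector condition $S_j\perp\!\!\!\perp\mathbf Z_{-j}\mid\mathbf C$. The formula printed by Ohnishi and Li differs from $\Psi$ because it also factorizes the same-world law of $(S_j,\mathbf S_{-j})$. For $n=2$ and $\mu_j=m_1m_2$, that factorization omits $\mathbb E\,\mathrm{Cov}(S_1,S_2\mid\mathbf C)$. The functional $\Psi^\circ$ retains the observed dependence between different mediators, and it will be the relevant one without homogeneity.

Call a function, possibly depending on $\mathbf C$, *pairwise* if it has the form
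$$f(s,\mathbf z_{-j})=h_0(\mathbf z_{-j})+\sum_{l\ne j}h_l(s,z_l).$$

**Theorem 1.** *Suppose that Assumptions 1–6 hold.*

*(i) For any regular pairwise functions $f_1,\dots,f_n$,*
$$|\mathrm{ESME}^{(k)}-\Psi|\le\frac2n\sum_j\mathbb E\sup_s|\kappa_j(s,\mathbf Z_{-j})-f_j(s,\mathbf Z_{-j})|. \tag{1}$$
*In particular, $\mathrm{ESME}^{(k)}=\Psi$ if every $\kappa_j$ is pairwise almost surely.*

*(ii) Suppose that $\mathcal M$ is finite and that every value of $(\mathbf M(0),\mathbf M(1))$ has positive probability given $\mathbf C$. Then $\mathrm{ESME}^{(k)}$ is identified under Assumptions 1–6 only if every $\kappa_j$ is pairwise almost surely.*

A regression that is linear in the peer mean $\bar z_{-j}$ is pairwise, even when its slope depends arbitrarily on the individual's own mediator. The term $s\bar z_{-j}^{\,2}$ is not pairwise when $n\ge3$. The next section shows that large clusters can compensate for such terms, and also for a failure of homogeneity.

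## 3 Causal Mediation without Conditional Homogeneity

### 3.1 The limiting identified set

We now let $n$ grow under a model for the observed data.

**Assumption 7 (Two-level observed law).**

(a) In arm $a$, the pairs $(X_j,M_j)$ are independent with common law $P_a(U_a)$, given a cluster effect $U_a\sim\nu_a$ in a Polish space. The $X$-marginal of $P_a(u)$ is one law $\lambda$ for all $a$ and $u$, and $\mathbb E\|M_j\|^2<\infty$.

(b) $\mu_j(\mathbf m)=g(X_j,m_j,\bar m_{-j})$, where $\bar m_{-j}\in\mathbb R^K$ is the vector of peer means and $g$ is bounded and continuous on $\mathbb R^{d+2K}$.

The objects $\nu_a$ and $P_a$ do not vary with $n$. Assumption 7 says nothing about how the two worlds are joined. In particular, the pairs $(M_j(0),M_j(1))$ need not be exchangeable or conditionally independent across individuals.

For bounded Borel $\alpha$, define
$$t_a(u)=\int m\,P_a(u)(dx,dm),\qquad R_a^{(k)}\alpha(u)=\int\alpha(x,m^{(k)})\,P_a(u)(dx,dm).$$
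Let $\mathcal K\subseteq\{1,\dots,K\}$ be the set of mediators for which pairwise independence is assumed.

**Definition 1.** $\Pi$ is the set of laws of $(U_0,U_1,X,M(0),M(1))$ such that:

(i) for $a=0,1$, $U_a\sim\nu_a$, and $(X,M(a))$ has law $P_a(U_a)$ given $(U_0,U_1)$;

(ii) $\mathrm{Cov}\{R_1^{(k)}\alpha(U_1),R_0^{(k)}\beta(U_0)\}=0$ for all $k\in\mathcal K$ and all bounded Borel $\alpha,\beta$.

For any law $\pi$ of these variables, put
$$\theta_\pi(\mathbf a,\mathbf b)=\mathbb E_\pi\, g\Big(X,\{M^{(k)}(a_k)\}_{k\le K},\{t^{(k)}_{b_k}(U_{b_k})\}_{k\le K}\Big).$$

**Theorem 2.** *Under Assumptions 1–4, 7, and 6($k$) for $k\in\mathcal K$, the joint identified set of $\theta$ converges in Hausdorff distance to $\{\theta_\pi:\pi\in\Pi\}$ as $n\to\infty$.*

The limit involves one pair of cluster effects and one individual. It gives asymptotically sharp bounds for the EIE, the ESME and all interaction effects simultaneously, without Assumption 5.

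### 3.2 Point identification

Fix $k$. The potential outcome in the second term of $\mathrm{ESME}^{(k)}$ depends on the two worlds, in the limit, through the *exposures*
$$E_1=\big(X,M(1),t_1^{(-k)}(U_1)\big),\qquad E_0=t_0^{(k)}(U_0).$$

**Definition 2.** Arm $a$ is *degenerate* if $E_a$ is independent of $U_a$. It is *exposure-complete* if, for every bounded Borel $\varphi$,
$$\mathbb E[\varphi(U_a)\mid X,M^{(k)}(a)]=0\quad\Longrightarrow\quad\mathbb E[\varphi(U_a)\mid E_a]=0 .$$
It is *boundedly complete* if the same premise implies $\varphi(U_a)=0$ almost surely.

Each property concerns a single arm. Bounded completeness is the classical notion of Lehmann and Scheffé (1950), and it implies exposure-completeness.

Let $d_n(g)$ be the diameter of the identified set of $\mathrm{ESME}^{(k)}$ under Assumptions 1–4 and 6($k$). This set always contains $\Psi^\circ$, so $|\mathrm{ESME}^{(k)}-\Psi^\circ|\le d_n(g)$.

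**Theorem 3.** *Under Assumptions 1–4, 6($k$) and 7, $d_n(g)\to0$ for every bounded continuous $g$ if and only if one arm is degenerate or both arms are exposure-complete.*

**Corollary 1.** *Under the same assumptions, suppose that both arms are boundedly complete for mediator $k$. Then the identified set of every $\theta(\mathbf 1,\mathbf b)$, and hence of each of $\mathrm{ESME}^{(1)},\dots,\mathrm{ESME}^{(K)}$, shrinks to a point. If also $g(x,m,t)=\sum_{r=1}^K g_r(x,m^{(r)},t)$ with bounded Borel $g_r$, the same holds for all of $\theta$, including every EIE and every interaction effect.*

The mechanism is replication within the cluster. Pairwise independence makes every average of a function of treated mediators uncorrelated with every such average over other individuals' control mediators. Under bounded completeness these averages approximate all functions of the cluster effects, which must then be independent in the limit. The remaining cross-world dependence is negligible in the peer means.

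Completeness also gives an exact result if the two-level structure is assumed of the potential mediators jointly.

**Proposition 1.** *Suppose that Assumptions 1–6 and 7(a) hold and that arm 0 is boundedly complete. Suppose further that the triples $(X_j,M_j(0),M_j(1))$ are i.i.d. given some pair $(U_0,U_1)$, with Definition 1(i) holding for each triple. Then $S_j\perp\!\!\!\perp\mathbf Z_{-j}\mid\mathbf C$. Hence $\mathrm{ESME}^{(k)}=\Psi$ for every $n\ge2$ and every regular outcome regression.*

### 3.3 Sharp rates

Let $\mathcal G$ be the class of continuous $g$ with $|g|\le1$ that are 1-Lipschitz in the peer means. We consider two specifications within Assumption 7(a).

**(L) Latent classes.** In each arm, $U_a$ takes finitely many values, and the class-specific laws of $(X,M^{(k)})$ are linearly independent.

**(N) Normal random intercept.** In the control arm, $Z_j=r(X_j)+\zeta+\epsilon_j$. Here $\zeta\sim\mathrm N(0,\sigma_\zeta^2)$ is a function of $U_0$, and the $\epsilon_j\sim \mathrm N(0,\sigma^2)$ are independent of each other and of $(U_0,\mathbf C)$. Both variances are positive.

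**Theorem 4.** *Suppose that Assumptions 1–4, 6($k$) and 7 hold with $g\in\mathcal G$. The following bounds hold for all $n\ge2$, with a constant $B$ that does not depend on $n$ or $g$.*

*(i) Under (L), $d_n(g)\le Bn^{-1/2}$.*

*(ii) Under (N) and Assumption 5, $|\mathrm{ESME}^{(k)}-\Psi|\le B(\log n)^{-1/2}$.*

**Theorem 5.** *Fix mediator laws that satisfy Assumptions 3 and 7(a). Suppose that $(X,M^{(k)}(1))$ is not independent of $U_1$, and that $\mathrm{Var}\{M^{(k)}(0)\mid X,U_0\}$ is not almost surely zero. Then there is $c>0$ such that, for all large $n$:*

*(i) $\sup_{g\in\mathcal G}d_n(g)\ge cn^{-1/2}$;*

*(ii) under (N), $\sup_{g\in\mathcal G}d_n(g)\ge c(\log n)^{-1/2}$.*

*If $\mathbf M^{(k)}\perp\!\!\!\perp\mathbf M^{(-k)}\mid(A,\mathbf C)$, which is automatic for $K=1$, both bounds also hold for the identified set under all of Assumptions 1–6.*

Both rates in Theorem 4 are therefore sharp. Part (i) of Theorem 5 also shows that the limit in Theorem 3 cannot be replaced by exact identification at some large cluster size.

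### 3.4 Model specifications

*Nested mixtures.* Consider the truncated nested dependent Dirichlet process mixture of Ohnishi and Li (2024), which builds on Rodríguez et al. (2008), with own and cluster-level covariates as regressors. Each cluster class gives $M^{(k)}$ a finite normal mixture law given $X$. Under the inverse Wishart base measure, all component variances are distinct almost surely. Normal densities with distinct variances are linearly independent, as a comparison of their tails shows. Hence (L) holds with prior probability one, and the ESME is identified to order $n^{-1/2}$ without homogeneity.

*Linear mixed models.* With one normal mediator, both arms are boundedly complete because convolution with a normal density is injective. The spillover effect is then identified in the limit, although only at a logarithmic rate.

Now take $K\ge2$ and a normal vector of random intercepts with nonsingular covariance. Let $\varphi$ be the sign of the residual of another intercept regressed on the $k$th. This $\varphi$ is centered and independent of $(X,M^{(k)}(1))$, but it is correlated with a coordinate of $t_1^{(-k)}(U_1)$. Arm 1 is thus not exposure-complete, and homogeneity cannot simply be dropped.

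*Binary mediators.* Take one binary mediator and no individual covariates. Suppose that the cluster prevalence $t_a(U_a)$ is nonconstant under treatment and has at least three support points under control, as in a logistic random intercept model. Some nonzero bounded function of $t_0(U_0)$ is then orthogonal to both $1$ and $t_0(U_0)$. Arm 0 is not exposure-complete, so for some $g$ the identified set does not shrink to a point.

## 4 Concluding Remarks

Pairwise cross-world independence is too weak to identify general spillover mediation effects at a fixed cluster size. In large clusters, under completeness, it can replace both vector independence and conditional homogeneity. Which situation applies depends on the law of the observed mediators.

The results of Section 3 rely on the two-level model and on sequential ignorability. They concern identification and do not account for sampling error. The logarithmic rate also suggests that, under a linear mixed model, an analyst should not count on realistic cluster sizes to make the identification error small. Bound (1) depends only on the observed law and can be reported at any cluster size.

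## References

Cheng, C. and F. Li (2024). Semiparametric causal mediation analysis in cluster-randomized experiments. arXiv:2404.18256.

Diaconis, P. and D. Freedman (1980). Finite exchangeable sequences. *Annals of Probability* 8, 745–764.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19, 1257–1272.

Ham, D., C. Cheng, and F. Li (2026). Semiparametric causal mediation analysis in cluster-randomized trials with post-treatment confounding. arXiv:2611.11903.

Lehmann, E. L. and H. Scheffé (1950). Completeness, similar regions, and unbiased estimation: Part I. *Sankhyā* 10, 305–340.

Levis, A. W. and M. Bonvini (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Miles, C. H., P. Kanki, S. Meloni, and E. J. Tchetgen Tchetgen (2017). On partial identification of the natural indirect effect. *Journal of Causal Inference* 5(2).

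Ohnishi, Y., M. J. Daniels, and F. Li (2026). Causal sensitivity analyses for indirect and spillover mediation effects in cluster-randomized trials: Application to a pragmatic trial on chronic pain management. arXiv:2610.35884.

Ohnishi, Y. and F. Li (2024). A Bayesian nonparametric approach to mediation and spillover effects with multiple mediators in cluster-randomized trials. arXiv:2411.03489. All comparisons refer to this version.

Rodríguez, A., D. B. Dunson, and A. E. Gelfand (2008). The nested Dirichlet process. *Journal of the American Statistical Association* 103, 1131–1154.

Sarmanov, O. V. (1966). Generalized normal correlation and two-dimensional Fréchet classes. *Doklady Akademii Nauk SSSR* 168, 32–35.

Stefanski, L. A. and R. J. Carroll (1990). Deconvoluting kernel density estimators. *Statistics* 21, 169–184.

VanderWeele, T. J. (2009). Direct and indirect effects for neighborhood-based clustered and longitudinal data. *Sociological Methods and Research* 38, 515–544.

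VanderWeele, T. J., G. Hong, S. M. Jones, and J. L. Brown (2013). Mediation and spillover effects in group-randomized trials: A case study of the 4Rs educational intervention. *Journal of the American Statistical Association* 108, 469–482.

Xia, F. and K. C. G. Chan (2022). Decomposition, identification and multiply robust estimation of natural mediation effects with multiple mediators. *Biometrika* 109, 1085–1100.

# Supplementary Material

## A Proofs of the Theorems

### A.1 Reduction to couplings

A *coupling* is a law of $(\mathbf C,\mathbf M(0),\mathbf M(1))$ under which each $(\mathbf C,\mathbf M(a))$ has the observed law of $(\mathbf C,\mathbf M)$ in arm $a$.

**Lemma 1.** *Under Assumptions 1–4, the law of $(\mathbf C,\mathbf M(0),\mathbf M(1))$ is a coupling. Moreover, $Y_j(1,\cdot)$ may be replaced by $\mu_j$ in $\theta$ and in Assumption 5. Conversely, every coupling arises from a full-data law that satisfies Assumptions 1–4 and reproduces the observed law.*

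*Proof.* The first claim follows from Assumptions 1 and 2. The second follows by integrating out $\xi$ given $(\mathbf C,\mathbf M(0),\mathbf M(1))$.

For the converse, choose a Markov kernel for the observed outcome vector given $(A,\mathbf M,\mathbf C)=(a,\mathbf m,\mathbf c)$. For $a=1$ its mean is $(\mu_j(\mathbf m))_j$ outside a null set. On that null set, replace it by the point mass at this vector. Represent the kernel as the law of $y(a,\mathbf m,\mathbf c,\xi)$, with $y$ measurable and $\xi$ uniform. Finally, draw $A$, $\xi$ and the coupling independently. $\square$

The coupling with conditionally independent worlds satisfies Assumption 6 and gives $\mathrm{ESME}^{(k)}=\Psi^\circ$.

### A.2 Proof of Theorem 1

By Lemma 1, we work with $\mu_j$ in place of $Y_j(1,\cdot)$. We have $\mathrm{ESME}^{(k)}=\mathbb E D_1(\mathbf W)$. Conditioning on $(\mathbf W,\mathbf C)$ and applying Assumption 5 with $a=a'=1$ gives
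$$\mathrm{ESME}^{(k)}-\Psi=\frac1n\sum_j\mathbb E[\kappa_j(S_j,\mathbf Z^*_{-j})-\kappa_j(S_j,\mathbf Z_{-j})]. \tag{2}$$

(i) Let $f$ be regular and pairwise. Fix a point $(s^\circ,\mathbf z^\circ)$ and put $h(s,\mathbf z)=f(s,\mathbf z)-f(s^\circ,\mathbf z)$. Since $h$ is additive in $\mathbf z$,
$$f(s,\mathbf z)=f(s^\circ,\mathbf z)+h(s,\mathbf z^\circ)+\sum_{l\neq j}\{h(s,z_l,\mathbf z^\circ_{-l})-h(s,\mathbf z^\circ)\}.$$
Each term is integrable. By Assumption 6($k$), each has the same expectation at $(S_j,\mathbf Z_{-j})$ as at $(S_j,\mathbf Z^*_{-j})$.

We may thus replace $\kappa_j$ by $\kappa_j-f_j$ in (2). This gives (1), because $(\mathbf C,\mathbf Z^*)$ has the law of $(\mathbf C,\mathbf Z)$. Each $\kappa_j$ is regular by dominated convergence, so $f_j=\kappa_j$ is allowed when $\kappa_j$ is pairwise. Of Assumption 6, only 6($k$) was used.

(ii) A function on a finite product set is additive exactly when all its mixed second differences vanish. Hence $\kappa_j$ is pairwise exactly when its mixed third differences in $(s,z_l,z_{l'})$ vanish for all distinct peers $l,l'$.

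Suppose that this fails with positive probability. There are finitely many such differences, so one of them, $\Delta(\mathbf C)$, has a fixed strict sign on an event $H$ of positive probability. Write
$$\Delta=\int\kappa_j(s_j,\mathbf z_{-j})\,d\delta(\mathbf s,\mathbf z),$$
where $\delta$ is a product of signed measures. It has a difference of two point masses in each of the coordinates $s_j,z_l,z_{l'}$, and a point mass in every other coordinate. Every marginal of $\delta$ that omits one of these three coordinates is zero.

Let $\varepsilon(\mathbf C)$ be half the smallest conditional probability of a value of $(\mathbf M(0),\mathbf M(1))$ on $H$, and zero off $H$. To the true conditional law of the mediators, add
$$\varepsilon(\mathbf C)\;\delta\otimes F_1^{(-k)}\otimes F_0^{(-k)}.$$
The result is a probability law, and every marginal that omits one of $S_j,Z_l,Z_{l'}$ is unchanged. It is therefore a coupling that satisfies Assumption 6.

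Assumption 5 for a mediator $k'\ne k$ is preserved, because each of its equations involves only one of $\mathbf S$ and $\mathbf Z$. For mediator $k$, the law of $(\mathbf S,\mathbf Z)$ given $\mathbf C$ changes by $\varepsilon\delta$. Its law given $(\mathbf M^{(-k)}(a'),\mathbf C)$ also changes by $\varepsilon\delta$. Both sides of Assumption 5 thus change by the same amount.

In (2), the terms with index other than $j$ omit $S_j$ and are unchanged. The ESME therefore changes by $-\mathbb E[\varepsilon\Delta]/n\ne0$. By Lemma 1 it is not identified. $\square$

### A.3 Proof of Theorem 2

Given a coupling, adjoin $U_0$ and $U_1$ by drawing each $U_a$ from its conditional law given $(\mathbf C,\mathbf M(a))$ in the model of Assumption 7(a). Then $(U_a,\mathbf C,\mathbf M(a))$ follows that model for each $a$. As in finite de Finetti arguments (Diaconis and Freedman, 1980), we examine one individual $J$, chosen uniformly and independently. Let $\pi_n$ be the law of $(U_0,U_1,X_J,M_J(0),M_J(1))$.

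**Lemma 2.** *(i) Under Assumptions 6($k$) and 7(a), $(X_j,S_j)\perp\!\!\!\perp(X_l,Z_l)$ for $j\ne l$. For $|\alpha|,|\beta|\le1$,*
$$|\mathrm{Cov}\{R_1^{(k)}\alpha(U_1),R_0^{(k)}\beta(U_0)\}|\le2\lfloor n/2\rfloor^{-1/2}.$$

*(ii) Under Assumption 7, $\|\theta-\theta_{\pi_n}\|\to0$ uniformly over couplings. The difference is $O(n^{-1/2})$ uniformly over couplings and $g\in\mathcal G$.*

*Proof.* (i) By Assumption 6($k$), the conditional mean of $\alpha(X_j,S_j)\beta(X_l,Z_l)$ given $\mathbf C$ factorizes. By Assumption 7(a), the factors depend only on $X_j$ and $X_l$ respectively, and these are independent. This proves the first claim.

Let $m=\lfloor n/2\rfloor$. Let $\hat\alpha$ average $\alpha(X_j,S_j)$ over the first $m$ individuals, and let $\hat\beta$ average $\beta(X_l,Z_l)$ over the next $m$. Then $\mathrm{Cov}(\hat\alpha,\hat\beta)=0$. These averages lie within $m^{-1/2}$ in $L^2$ of $R_1^{(k)}\alpha(U_1)$ and $R_0^{(k)}\beta(U_0)$. Two applications of the Cauchy–Schwarz inequality give the bound.

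(ii) Under every coupling,
$$\mathbb E\|\bar M_{-j}(a)-t_a(U_a)\|^2\le\mathbb E\|M_j(a)\|^2/(n-1).$$
This proves the claim for $\mathcal G$. In general, each coordinate of the argument of $g$ in $\theta_{\pi_n}$ has a law that depends on neither $n$ nor the coupling. These arguments are therefore uniformly tight. The claim follows because $g$ is bounded and is uniformly continuous on compact sets. $\square$

*Every $\theta_\pi$ is approached.* Take $\pi\in\Pi$. Draw $(U_0,U_1)$, and then draw $n$ independent triples $(X_j,M_j(0),M_j(1))$ from the conditional law under $\pi$. By Definition 1(i), this is a coupling.

For $k\in\mathcal K$ and $j\ne l$, Definition 1(ii) gives $(X_j,S_j)\perp\!\!\!\perp(X_l,Z_l)$. The remaining covariates are independent of these two pairs jointly. Conditioning on $\mathbf C$ therefore preserves the independence of $S_j$ and $Z_l$, and Assumption 6($k$) holds.

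Here $\pi_n=\pi$. By Lemmas 1 and 2(ii), the distance from $\theta_\pi$ to the identified set tends to zero, uniformly in $\pi$.

*No other value is approached.* Take any sequence of admissible couplings with $n\to\infty$. The laws $\pi_n$ have fixed coordinate marginals and are thus tight. Pass to a subsequence with weak limit $\pi$, and use the Skorokhod representation to make the variables converge almost surely.

If $U^n\to U$ almost surely and all have the same law, then $f(U^n)\to f(U)$ in probability for every real Borel $f$. To see this, approximate $f$ in probability under the common law by a bounded continuous function. We apply this fact to $t_a$ and to integrals against $P_a(\cdot)$. It gives $\theta_{\pi_n}\to\theta_\pi$. Together with Lemma 2(i), it also gives Definition 1(ii).

For bounded continuous $h$ and $\alpha$, the expectation
$$\mathbb E_{\pi_n}\Big[h(U_0,U_1)\Big\{\alpha(X,M(a))-\int\alpha\,dP_a(U_a)\Big\}\Big]$$
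is $O(n^{-1/2})$. Indeed, averaging over $J$ turns the braces into a centered mean of $n$ variables that are i.i.d. given $U_a$. The expectation therefore vanishes under $\pi$, which is Definition 1(i).

Hence $\pi\in\Pi$, and Lemma 2(ii) gives $\theta\to\theta_\pi$ along the subsequence. Since the original sequence was arbitrary, the largest distance from a point of the identified set to $\{\theta_\pi:\pi\in\Pi\}$ tends to zero. $\square$

### A.4 Proofs of Theorem 3 and Corollary 1

Take $\mathcal K=\{k\}$ and write $R_a=R_a^{(k)}$. Any law $\gamma$ of $(U_0,U_1)$ with marginals $\nu_0,\nu_1$ that satisfies Definition 1(ii) extends to a member of $\Pi$. To extend it, draw $X\sim\lambda$ independently, and then draw each $M(a)$ from its law given $(X,U_a)$. In particular, $\nu_0\otimes\nu_1$ extends.

The value $\theta_\pi(\mathbf1,\mathbf1)$ is constant on $\Pi$, and $\theta_\pi(\mathbf1,\mathbf e_k)=\mathbb E_\pi g(E_1,E_0)$ after reordering the arguments. Bounded continuous functions determine laws. By Theorem 2, $d_n(g)\to0$ for all $g$ if and only if
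$$E_0\perp\!\!\!\perp E_1\quad\text{under every }\pi\in\Pi. \tag{3}$$
For bounded Borel $h_a$, put $f_a(u)=\mathbb E[h_a(E_a)\mid U_a=u]$. Since $E_0$ is a function of $U_0$, Definition 1(i) gives
$$\mathrm{Cov}_\pi\{h_1(E_1),h_0(E_0)\}=\mathrm{Cov}_\pi\{f_1(U_1),f_0(U_0)\}. \tag{4}$$

*Sufficiency.* If arm $a$ is degenerate, then $f_a$ is constant and (3) follows.

Suppose that both arms are exposure-complete. If a bounded $\varphi$ is orthogonal to every $R_a\alpha$, then $\mathbb E[\varphi(U_a)\mid X,M^{(k)}(a)]=0$. It follows that
$$\mathbb E[\varphi(U_a) f_a(U_a)]=\mathbb E[\varphi(U_a)h_a(E_a)]=0 .$$
By the Hahn–Banach theorem, $f_a$ lies in the $L^1(\nu_a)$ closure of the range of $R_a$.

In Definition 1(ii), first let $R_1\alpha\to f_1$ with $\beta$ fixed, and then let $R_0\beta\to f_0$. At each step the other factor is bounded, so the covariance converges. Thus (4) vanishes, and (3) holds.

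*Necessity.* Suppose that neither arm is degenerate and that arm $a$ is not exposure-complete. There are then $|\varphi_a|\le1$ and a bounded $h_a$ such that $\varphi_a$ is orthogonal to the range of $R_a$ and $\int\varphi_af_a\,d\nu_a\ne0$. In particular, $\varphi_a$ is centered.

For $a'=1-a$, choose $h_{a'}$ with $f_{a'}$ nonconstant. Let $\varphi_{a'}$ be a positive multiple of $f_{a'}-\int f_{a'}\,d\nu_{a'}$ that is bounded by one. Following Sarmanov (1966), define
$$\gamma(du_0,du_1)=\{1+\varphi_0(u_0)\varphi_1(u_1)\}\,\nu_0(du_0)\,\nu_1(du_1).$$
This law has marginals $\nu_0$ and $\nu_1$. For all bounded $\psi_0,\psi_1$,
$$\mathrm{Cov}_\gamma\{\psi_1(U_1),\psi_0(U_0)\}=\int\varphi_1\psi_1\,d\nu_1\int\varphi_0\psi_0\,d\nu_0.$$
Hence Definition 1(ii) holds while (4) is nonzero, and (3) fails.

*Corollary 1.* Under bounded completeness, the range of each $R_a$ is dense in $L^1(\nu_a)$. The sufficiency argument then gives $U_0\perp\!\!\!\perp U_1$ under every $\pi\in\Pi$. By Definition 1(i), the law of $(U_0,U_1,X,M(a))$ is the same for all $\pi\in\Pi$, for each $a$. The law for $a=1$ determines $\theta_\pi(\mathbf1,\mathbf b)$. In the additive case, the law for $a=a_r$ determines the $r$th summand of $\theta_\pi(\mathbf a,\mathbf b)$. Theorem 2 completes the proof. $\square$

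### A.5 Proof of Proposition 1

For bounded $\alpha$, let $\varphi(U_0)=\mathbb E[\alpha(X_j,S_j)\mid U_0]-\mathbb E\alpha(X_j,S_j)$. Given $(U_0,U_1,X_j,S_j)$, the pairs $(X_l,Z_l)$ with $l\ne j$ are i.i.d. with a law that depends only on $U_0$. By Lemma 2(i),
$$\mathbb E[\varphi(U_0)\beta(X_l,Z_l)]=\mathrm{Cov}\{\alpha(X_j,S_j),\beta(X_l,Z_l)\}=0$$
for all bounded $\beta$. Bounded completeness gives $\varphi=0$.

Thus $(X_j,S_j)$ is independent of $U_0$, and hence of the whole collection $(X_l,Z_l)_{l\ne j}$. Conditioning on the covariates gives $S_j\perp\!\!\!\perp\mathbf Z_{-j}\mid\mathbf C$, so (2) vanishes. $\square$

### A.6 Proof of Theorem 4

(i) By Lemma 2(ii), it suffices to study $\theta_{\pi_n}$. The value $\theta_{\pi_n}(\mathbf1,\mathbf1)$ does not depend on the coupling. Define
$$G(u_0,u_1)=\int g\big(x,m,(t_0^{(k)}(u_0),t_1^{(-k)}(u_1))\big)\,P_1(u_1)(dx,dm).$$
For each fixed $u_0$, the corresponding average over the pairs $(X_j,M_j(1))$ is within $n^{-1/2}$ of $G(u_0,U_1)$ in $L^2$. Summing over the finitely many values of $u_0$ gives
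$$\theta_{\pi_n}(\mathbf1,\mathbf e_k)=\sum_{u_0,u_1}G(u_0,u_1)\,P(U_0=u_0,U_1=u_1)+O(n^{-1/2}).$$

By linear independence, no nonzero vector annihilates the range of $R_a$. Every class indicator therefore equals $R_a\alpha$ for some bounded $\alpha$. Lemma 2(i) yields
$$P(U_0=u_0,U_1=u_1)=\nu_0(u_0)\nu_1(u_1)+O(n^{-1/2}).$$
All error terms are uniform over couplings and over $g\in\mathcal G$. Every point of the identified set is thus within $O(n^{-1/2})$ of one number.

(ii) We construct $f_j$ in (1) from a deconvolution kernel (Stefanski and Carroll, 1990; Fan, 1991). Under Assumption 7(b) and (N),
$$\kappa_j(s,\mathbf Z_{-j})=q_j(s,\zeta+\bar\epsilon_{-j}),$$
where $q_j$ depends on $\mathbf C$, is continuous and bounded by one, and is 1-Lipschitz in its second argument.

Let $\chi$ be a smooth, real, even function supported in $[-1,1]$ with $\chi(0)=1$. For $\omega\ge1$, let $L_\omega$ and $Q_\omega$ be the Schwartz functions with Fourier transforms $\chi(t/\omega)$ and $\chi(t/\omega)e^{\sigma^2t^2/2}$. Then $\int L_\omega=1$ and $\mathbb E Q_\omega(x+\epsilon_l)=L_\omega(x)$. The function
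$$f_j(s,\mathbf z_{-j})=\frac1{n-1}\sum_{l\ne j}\int q_j(s,y)\,Q_\omega\{z_l-r(X_l)-y\}\,dy$$
is bounded, continuous and pairwise.

Put $\tilde L(x)=(n-1)^{-1}\sum_{l\ne j}Q_\omega(x+\epsilon_l)$. Then $f_j(s,\mathbf Z_{-j})=\int q_j(s,\zeta-x)\tilde L(x)\,dx$, and so
$$\sup_s|\kappa_j-f_j|(s,\mathbf Z_{-j})\le|\bar\epsilon_{-j}|+\omega^{-1}\int|xL_1(x)|\,dx+\int|\tilde L-L_\omega| .$$
The first term has mean $O(n^{-1/2})$. For the last term, we bound the variance of $\tilde L(x)$ by $\mathbb EQ_\omega(x+\epsilon_l)^2/(n-1)$ and apply the Cauchy–Schwarz inequality with weight $1+x^2$. This gives
$$\mathbb E\int|\tilde L-L_\omega|\le\Big\{\frac{\pi}{n-1}\int(1+\sigma^2+x^2)Q_\omega(x)^2\,dx\Big\}^{1/2}=O\big(n^{-1/2}\omega^{3/2}e^{\sigma^2\omega^2/2}\big).$$
The final step uses Plancherel's identity. The transform of $Q_\omega$ and its derivative are $O(\omega e^{\sigma^2\omega^2/2})$ and vanish outside $[-\omega,\omega]$.

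For large $n$, choose $\omega^2=(\log n)/(2\sigma^2)$. The last display is then $O\{n^{-1/4}(\log n)^{3/4}\}$, and (1) gives the result. Small $n$ are covered by enlarging $B$, since $|g|\le1$. $\square$

### A.7 Proof of Theorem 5

All expectations in this proof refer to the reference law under which the two worlds, including their latent variables, are independent given $\mathbf C$. Write $\bar Z=n^{-1}\sum_lZ_l$.

*Step 1: a general construction.* Suppose that $1\le\omega\le\sqrt n$ and that a complex function $\Phi$ of $\mathbf C$ and the control world satisfies
$$|\Phi|\le1,\qquad\mathbb E[\Phi\mid\mathbf C,Z_l]=0\ \text{ for every }l,\qquad|\mathbb E[\Phi e^{i\omega\bar Z}]|\ge c_0, \tag{5}$$
where $c_0>0$ does not depend on $n$. We show that the worst-case diameter is at least a constant times $1/\omega$.

Since $(X,M^{(k)}(1))$ is not independent of $U_1$, there is a continuous $h$ with $|h|\le1$ and $R_1h(U_1)$ nonconstant. Put
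$$\varphi=\tfrac12\Big(R_1h-\int R_1h\,d\nu_1\Big),\qquad \tau(X_j)=\mathbb E[\varphi(U_1)h(X_j,S_j)\mid\mathbf C].$$
Then $|\varphi|\le1$, $\mathbb E[\varphi(U_1)\mid\mathbf C]=0$, and $\bar\tau=\mathbb E\tau(X_j)=\frac12\mathrm{Var}\{R_1h(U_1)\}>0$.

We have $\mathbb E|\bar Z_{-j}-\bar Z|=O(1/n)$ and $\mathbb E|n^{-1}\sum_j\tau(X_j)-\bar\tau|\le n^{-1/2}$. Consequently,
$$\frac1n\sum_j\mathbb E[\tau(X_j)\Phi e^{i\omega\bar Z_{-j}}]=\bar\tau\,\mathbb E[\Phi e^{i\omega\bar Z}]+O(n^{-1/2}).$$
For large $n$, there are therefore $\Phi'\in\{\mathrm{Re}\,\Phi,\mathrm{Im}\,\Phi\}$ and $\psi\in\{\cos,\sin\}$ such that
$$\Big|\frac1n\sum_j\mathbb E[\tau(X_j)\Phi'\psi(\omega\bar Z_{-j})]\Big|\ge\frac{\bar\tau c_0}8 .$$

Take $g(x,m,t)=h(x,m^{(k)})\psi(\omega t^{(k)})/\omega$, which lies in $\mathcal G$. Tilt the reference law by the two densities $1\pm\varphi(U_1)\Phi'$. The law of $(\mathbf C,\mathbf M(0))$ is unchanged, because $\varphi(U_1)$ is conditionally centered. By (5), the law of $(\mathbf C,\mathbf M(1),Z_l)$ is unchanged for each $l$. Both tilts are thus couplings that satisfy Assumption 6($k$). Their ESMEs differ by at least $\bar\tau c_0/(4\omega)$.

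Now suppose that $\mathbf M^{(k)}\perp\!\!\!\perp\mathbf M^{(-k)}\mid(A,\mathbf C)$. Redraw $\mathbf M^{(-k)}(0)$ and $\mathbf M^{(-k)}(1)$ given $\mathbf C$, independently of each other and of $(\mathbf S,\mathbf Z)$. The results are couplings with the same ESMEs, and they satisfy Assumption 6 for all mediators. Assumption 5 holds for mediator $k$ by independence. It holds for the other mediators because $g$ does not depend on them.

*Step 2: part (i).* Let $\omega=\sqrt n$. Split the cluster into sets $H_1,H_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For $b=1,2$, put
$$V_b=\exp\Big(in^{-1/2}\sum_{l\in H_b}Z_l\Big),\qquad V_b^\circ=V_b-\mathbb E[V_b\mid U_0,\mathbf C].$$
Let $\Phi$ be the complex conjugate of $V_1^\circ V_2^\circ/4$, so that $|\Phi|\le1$. Given $(U_0,\mathbf C,Z_l)$, the factor that does not contain $Z_l$ is centered and independent of the other. Hence $\mathbb E[\Phi\mid\mathbf C,Z_l]=0$.

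Let $Z,Z'$ be independent draws of the control mediator given $(U_0,X)$, and put $\rho_n(u)=\mathbb E[\cos\{(Z-Z')/\sqrt n\}\mid U_0=u]$. We have $e^{i\omega\bar Z}=V_1V_2$, and the covariates are i.i.d. given $U_0$. Therefore
$$\mathbb E[\Phi e^{i\omega\bar Z}]=\frac14\,\mathbb E\prod_{b=1}^2\big\{1-|\mathbb E[V_b\mid U_0,\mathbf C]|^2\big\}=\frac14\,\mathbb E\prod_{b=1}^2\big\{1-\rho_n(U_0)^{|H_b|}\big\}.$$
For almost every $u$, $\rho_n(u)=1-s^2(u)/n+o(1/n)$, where $s^2(u)=\mathbb E[\mathrm{Var}(Z\mid U_0,X)\mid U_0=u]$. By bounded convergence, the display tends to $\frac14\mathbb E[(1-e^{-s^2(U_0)/2})^2]>0$. This proves (5) for large $n$.

*Step 3: part (ii).* On an extended probability space, write $\zeta=\zeta'+\zeta''$ with independent centered normal summands. Choose $v=\mathrm{Var}(\zeta')=\min(\sigma_\zeta^2,\sigma^2/2)$, and take $\zeta',\zeta'',\epsilon_1,\dots,\epsilon_n,\mathbf C$ mutually independent.

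Given $T_l=\zeta'+\epsilon_l$, the variables $\zeta'$ and $\epsilon_l$ are normal. Their means are $vT_l/(v+\sigma^2)$ and $\sigma^2T_l/(v+\sigma^2)$, and both have variance $q=v\sigma^2/(v+\sigma^2)$. With $\omega'=\omega v/\sigma^2\le\omega/2$, it follows that
$$\mathbb E[e^{-i\omega\zeta'}\mid T_l]=e^{-q(\omega^2-\omega'^2)/2}\;\mathbb E[e^{-i\omega'\epsilon_l}\mid T_l].$$

Choose $\omega$ so that the exponential factor equals $1/(4n)$. Then $\omega$ is a constant multiple of $\sqrt{\log(4n)}$. Define
$$\Phi_0=e^{-i\omega\zeta'}-\frac1{4n}\Big\{\sum_{l=1}^ne^{-i\omega'\epsilon_l}-(n-1)e^{-\sigma^2\omega'^2/2}\Big\}.$$
Given $T_l$, the conditional mean of the $l$th summand cancels that of the first term, and the other $n-1$ summands cancel the constant. Thus $\mathbb E[\Phi_0\mid T_l]=0$ for every $l$. Also $|\Phi_0-e^{-i\omega\zeta'}|\le1/2$.

Put $\bar r=n^{-1}\sum_lr(X_l)$ and $\Phi=\frac23\Phi_0e^{-i\omega(\zeta''+\bar r)}$. Then $|\Phi|\le1$ and $\mathbb E[\Phi\mid\mathbf C,\zeta'',T_l]=0$, which implies $\mathbb E[\Phi\mid\mathbf C,Z_l]=0$. Finally,
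$$|\mathbb E[\Phi e^{i\omega\bar Z}]|=\tfrac23\big|\mathbb E[\Phi_0e^{i\omega(\zeta'+\bar\epsilon)}]\big|\ge\tfrac23\big\{e^{-\sigma^2\omega^2/(2n)}-\tfrac12\big\}\longrightarrow\tfrac13 .$$
Hence (5) holds for large $n$, and Step 1 gives the lower bound $c(\log n)^{-1/2}$. $\square$
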